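# Zero-Rate Multiterminal Hypothesis Testing with Arbitrary Encoders: Third-Order Asymptotics and a Threshold at $\sqrt n$ Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-terminal hypothesis testing at block length $n$, with a fixed type I error probability and $M+1$ messages per encoder. Watanabe found the second-order term of the type II error exponent for symmetric (type based) schemes. We remove the symmetry restriction. For nondegenerate hypotheses with full support and all $1\le M\le\sqrt n$, we determine the minimum type II error probability up to a factor independent of $n$ and $M$. Its negative logarithm is $nE+\sqrt n\,G_M+\log(n/M)+O(1)$, where $E$ is the projected relative entropy and $G_M$ solves a Gaussian staircase problem in the plane. The converse allows interaction and shared randomness. For $M>\sqrt n$, general schemes gain a term of order $\log(M/\sqrt n)$ over all symmetric schemes, unless the two hypotheses have the same cross ratios. The main tool is a reverse hypercontractive inequality for sources conditioned on both marginal types.

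## I. Introduction

Suppose that one tester sees $n$ i.i.d. samples and must keep the type I error probability below $\varepsilon$. Strassen [14] showed that the smallest type II error probability $\beta$ satisfies
$$-\log\beta=nD(P\|Q)+\sqrt{n\,\mathsf{Var}_P[\log(P/Q)]}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1).\tag{1}$$
The remainder is bounded, so (1) gives $\beta$ itself up to a constant factor.

In the multiterminal problem [1], [5], the sequences $X^n$ and $Y^n$ are compressed separately before the decision. At positive rates, a single-letter exponent is known only in special cases; see [16] for recent progress. At zero rate, Han [5] and Shalaby–Papamarcou [12] showed that the exponent is the projected relative entropy $E$, and that one bit per encoder attains it. Han–Kobayashi [6] studied the trade-off between the two error exponents.

Watanabe [15] introduced a Neyman–Pearson-like test which achieves the following analogue of (1), up to $O(1)$:
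$$L_n:=nE+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n.\tag{2}$$
Here $V$ is the variance of the projected relative entropy density. His converse has an $o(\sqrt n)$ remainder and applies only to encoders that depend on the marginal types. He left general encoders open, noting that the answer must depend on the growth of the message sets.

In this paper, we determine that dependence. For arbitrary encoders with $M+1$ messages, we show that
$$-\log\beta=nE+\sqrt n\,G_M+\log\frac nM+O(1)\qquad\text{uniformly for }1\le M\le\sqrt n,$$
where $\sqrt V\Phi^{-1}(\varepsilon)-G_M$ is asymptotically an explicit constant times $1/M$. Thus a fixed number of messages gives a smaller second-order term than (2), together with the third-order term $\log n$. The value $L_n$ is reached when $M$ has order $\sqrt n$. Beyond this point, the gain over $L_n$ generically has order $\log(M/\sqrt n)$. We also prove that $L_n+O(1)$ is the optimum among symmetric schemes.

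Reverse hypercontractivity, in the form due to Mossel–Oleszkiewicz–Sen [9], was used for second-order converses by Liu–van Handel–Verdú [8]. Liu [7] applied it to conditional type classes, and Sreekumar et al. [13] applied it to zero-rate quantum testing against a product alternative. We take the general idea from these works. To obtain a bounded remainder, we need an inequality that loses no polynomial factor after conditioning on both marginal types. We also need to combine the contributions of all the messages without losing a factor that grows with $M$.

Section II states the problem, and Section III collects preliminary estimates. Section IV proves the inequality for type classes. Section V contains the main theorem and its proof. An example and a discussion follow in Sections VI and VII.

## II. Problem Formulation

### A. Notation

Alphabets are finite, logarithms are natural, $x^+=\max\{x,0\}$, and $\Phi$ is the standard normal distribution function. The class of sequences of type $\mu$ is $\mathcal T_\mu$.

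The letters $c,C$ denote positive constants that may change from line to line, while $K$ denotes a constant fixed within an argument. These constants, and those in $O(\cdot)$, depend only on the two hypotheses and on $\varepsilon$. They never depend on $n$, $M$ or the scheme. Except in Section IV-A, $n$ is assumed to exceed such a constant.

### B. Multiterminal Hypothesis Testing

The null hypothesis $P=P_{XY}$ and the alternative $Q=Q_{XY}$ have full support on $\mathcal X\times\mathcal Y$. A scheme consists of encoders $f_1:\mathcal X^n\to\mathcal M_1$ and $f_2:\mathcal Y^n\to\mathcal M_2$ and a decoder on $\mathcal M_1\times\mathcal M_2$. If $\mathcal A$ is the set of observations on which it accepts $P$, its error probabilities are
$$\alpha=1-P^n(\mathcal A),\qquad\beta=Q^n(\mathcal A).$$

Fix $0<\varepsilon<1$. Let $\beta_n(\varepsilon,M)$ be the minimum of $\beta$ subject to $\alpha\le\varepsilon$ and $|\mathcal M_1|,|\mathcal M_2|\le M+1$. A scheme is *symmetric* if each encoder depends only on the type of its input. Let $\beta_n^{\mathsf s}(\varepsilon)$ be the minimum of $\beta$ over symmetric schemes with $\alpha\le\varepsilon$ and any message sizes.

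Our converse covers a larger class. Call a test *$M$-rectangular* if $\mathcal A$ is a disjoint union of rectangles $A_j\times B_j$, $0\le j\le M$, possibly empty, with $\bigcup_jA_j=\mathcal X^n$ or $\bigcup_jB_j=\mathcal Y^n$. This class includes:

- every scheme with $|\mathcal M_1|\le M+1$, even if the decoder sees $Y^n$ (take $A_j=f_1^{-1}(j)$), and likewise with the terminals exchanged;
- every deterministic interactive protocol with at most $M$ accepting transcripts (add the rectangle $\mathcal X^n\times\emptyset$).

Private or shared randomness produces mixtures of such tests.

### C. Projected Relative Entropy Density

Let $P^*$ minimize $D(\tilde P\|Q)$ among distributions with marginals $P_X$ and $P_Y$, and let $E=D(P^*\|Q)$. By [2] and [15, Secs. III–IV], $P^*$ has full support and
$$\jmath(x,y):=\log\frac{P^*(x,y)}{Q(x,y)}=E+a(x)+b(y),\qquad\mathsf E_P[a(X)]=\mathsf E_P[b(Y)]=0.$$
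In particular, $D(P\|Q)=E+D(P\|P^*)$. Moreover, $P=P^*$ exactly when $P$ and $Q$ have the same cross ratios. With $S_1=\sum_ia(X_i)$ and $S_2=\sum_ib(Y_i)$, we have the pointwise identity
$$Q^n=e^{-nE-S_1-S_2}\,P^{*n}.\tag{3}$$

**We assume that neither $a$ nor $b$ vanishes identically.** If $a\equiv0$, then $P_X=\sum_yQ_{X|Y}(\cdot|y)P_Y(y)$. Hence, for alphabets with at least two symbols, the assumption excludes only a Lebesgue-null set of hypotheses.

By full support, $(a(X),b(Y))$ has a nonsingular covariance matrix under both $P$ and $P^*$. Let $\Sigma$ be this matrix under $P$, and let $\mathsf N$ be the centered Gaussian measure with covariance $\Sigma$. Put
$$V=\mathsf{Var}_P[\jmath(X,Y)],\qquad W=\frac{\det\Sigma}{V},\qquad G_\infty=\sqrt V\,\Phi^{-1}(\varepsilon).$$
The result that we improve reads as follows.

**Proposition 1** ([15, Sec. VII]). $L_n-O(1)\le-\log\beta_n^{\mathsf s}(\varepsilon)\le L_n+o(\sqrt n)$.

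## III. Preliminaries

### A. Local Estimates

Let $R$ be one of $P,P^*,P_X,P_Y$, and let $D+1$ be the size of its alphabet. For a type $\mu$, put $\zeta_\mu=\sqrt n\|\mu-R\|_2$. Let $\zeta$ be this quantity for the type of $Z^n\sim R^n$. For marginal types, distances are measured from the marginals of $R$. The following standard estimates are proved in Appendix A.

**Lemma 1.**

(a) Every type satisfies $cn^{-D/2}e^{-C\zeta_\mu^2}\le R^n(\mathcal T_\mu)\le Cn^{-D/2}e^{-c\zeta_\mu^2}$.

(b) Fix an $\mathbb R^k$-valued function $h$ with nonsingular covariance under $R$. There is $\eta>0$ such that, for every unit cube $I$,
$$\mathsf E\Big[e^{\eta\zeta^2}\,\mathbf 1\Big\{\sum_ih(Z_i)\in I\Big\}\Big]\le Cn^{-k/2}.$$

(c) Let $R\in\{P,P^*\}$ and $d_0=|\mathcal X|+|\mathcal Y|-2$. All marginal types $\mu,\nu$ satisfy
$$cn^{-d_0/2}e^{-C(\zeta_\mu^2+\zeta_\nu^2)}\le R^n(\mathcal T_\mu\times\mathcal T_\nu)\le Cn^{-d_0/2}.$$

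(d) If a Borel set $\Gamma\subseteq\mathbb R^2$ is closed under increasing either coordinate, then
$$\big|P^n\big((S_1,S_2)/\sqrt n\in\Gamma\big)-\mathsf N(\Gamma)\big|\le C/\sqrt n.$$

For integers $s,t$, define the *slices* $I_s=\{x^n:\lfloor S_1\rfloor=s\}$ and $J_t=\{y^n:\lfloor S_2\rfloor=t\}$. Each slice is a union of type classes. Since $|S_i|\le C\sqrt n\,\zeta$, part (b) gives
$$P^n(I_s\times J_t)\le\frac Cne^{-c(s^2+t^2)/n}.\tag{4}$$
Applying (b) to each unit interval and summing gives, for fixed $K$ and uniformly in $x$,
$$P^n\big(|S_1+S_2-x|\le K(1+\zeta^2)\big)\le C/\sqrt n.\tag{5}$$

### B. Gaussian Staircases

An *$M$-staircase at level $g$* is a union $\Gamma$ of between one and $M$ quadrants $[u_j,\infty)\times[g-u_j,\infty)$. Define
$$\Psi_M(g)=\sup_\Gamma\mathsf N(\Gamma),\qquad\Psi_\infty(g)=1-\Phi(g/\sqrt V),\qquad m_M(g)=\Psi_\infty(g)-\Psi_M(g).$$

It is convenient to replace the coordinates $(u,v)$ by $\rho=u+v-g$ and $\omega=u-v$. Then
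$$\Gamma=\{\rho\ge d_\Gamma(\omega)\},\qquad d_\Gamma(\omega)=\min_j|\omega-\omega_j|,\qquad\omega_j=2u_j-g.$$
If $\phi_g$ is the density of $(\rho,\omega)$ under $\mathsf N$, the part of the half-plane $\{\rho\ge0\}$ missed by $\Gamma$ has measure
$$m(\Gamma):=\Psi_\infty(g)-\mathsf N(\Gamma)=\int_{\mathbb R}\int_0^{d_\Gamma(\omega)}\phi_g(\rho,\omega)\,d\rho\,d\omega.\tag{6}$$

**Lemma 2.**

(a) There is a unique $G_M$ with $\Psi_M(G_M)=1-\varepsilon$, and $G_1\le G_2\le\dots\le G_\infty$. For $0\le x\le1$ and $1\le M\le\infty$,
$$\Psi_M(G_M+x)\le1-\varepsilon-cx,\qquad\Psi_M(G_M-x)\ge1-\varepsilon+cx.$$

(b) We have $m_M(g)\le C/M$ for $g\in\mathcal G:=[G_1-1,G_\infty+1]$.

(c) We have $c\le M(G_\infty-G_M)\le C$ for every finite $M$, and $M(G_\infty-G_M)\to\sqrt{2\pi W}$.

The proof is in Appendix B.

## IV. Reverse Hypercontractivity on Pairs of Type Classes

### A. A Non-Asymptotic Inequality

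Fix $0<\delta<1$ such that $Q(x,y)Q(x',y')\ge\delta\,Q(x,y')Q(x',y)$ for all $x,x',y,y'$. Put $q=\delta/2$ and write $\|F\|_q=(\mathsf E[F^q])^{1/q}$.

We use [9, Corollary 1.11] in the following form. On a finite probability space, if $G>0$, $q'<q<1$ and $1-\delta\le(1-q)/(1-q')$, then
$$\|(1-\delta)G+\delta\,\mathsf E[G]\|_{q'}\ge\|G\|_q.\tag{7}$$
The next lemma is a known type of consequence of (7).

**Lemma 3.** Let $(X,Y)\sim R$ have marginals $\mu,\nu$, and suppose that $R\ge\delta\,\mu\times\nu$. Then $\mathsf E[F(X)G(Y)]\ge\|F\|_q\|G\|_q$ for all $F,G\ge0$.

*Proof.* By continuity, assume $F,G>0$. Let $q'=q/(q-1)<0$. Then $(1-q)/(1-q')=(1-q)^2\ge1-\delta$.

The distribution $R'=(R-\delta\mu\times\nu)/(1-\delta)$ also has marginals $\mu,\nu$, and
$$\mathsf E_R[G(Y)|X]=\mathsf E_{R'}\big[(1-\delta)G(Y)+\delta\mathsf E[G]\,\big|\,X\big].$$
Jensen's inequality for $x^{q'}$ and (7) give $\|\mathsf E_R[G|X]\|_{q'}\ge\|G\|_q$. The reverse Hölder inequality completes the proof. ∎

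**Theorem 1.** For every $n\ge1$, all types $\mu,\nu$, and all $A\subseteq\mathcal T_\mu$ and $B\subseteq\mathcal T_\nu$,
$$Q^n(A\times B)\ge Q^n(\mathcal T_\mu\times\mathcal T_\nu)\left(\frac{|A|}{|\mathcal T_\mu|}\cdot\frac{|B|}{|\mathcal T_\nu|}\right)^{2/\delta}.$$

*Proof.* We use induction on $n$. The case $n=1$ is trivial. Let $\bar Q$ be $Q^n$ conditioned on $\mathcal T_\mu\times\mathcal T_\nu$, and let $R$ be the law of $(X_1,Y_1)$ under $\bar Q$. By exchangeability, $R$ has marginals $\mu,\nu$, and
$$\mu(x)\nu(y)=\frac1nR(x,y)+\frac{n-1}n\,\bar Q(X_1=x,Y_2=y).$$

Exchanging $Y_1$ and $Y_2$ preserves both marginal types. It maps $\{X_1=x,Y_2=y\}$ bijectively onto $\{X_1=x,Y_1=y\}$, and it multiplies each probability by at least $\delta$. Hence $R(x,y)\ge\delta\bar Q(X_1=x,Y_2=y)$, and so $R\ge\delta\,\mu\times\nu$.

For $\mu(x)>0$, let $F_0(x)$ be the fraction of the sequences in $\mathcal T_\mu$ starting with $x$ that belong to $A$. Define $G_0(y)$ from $B$ in the same way. Given $(X_1,Y_1)$, the remaining symbols follow $Q^{n-1}$ conditioned on a pair of type classes. The induction hypothesis and Lemma 3 therefore give
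$$\bar Q(A\times B)\ge\mathsf E_R\big[F_0(X_1)^{1/q}G_0(Y_1)^{1/q}\big]\ge\big(\mathsf E_\mu[F_0]\,\mathsf E_\nu[G_0]\big)^{1/q}.$$
The last two expectations are $|A|/|\mathcal T_\mu|$ and $|B|/|\mathcal T_\nu|$. ∎

### B. The Corner of a Rectangle

We now show that every rectangle, however irregular, can be compared with a quadrant in the $(S_1,S_2)$-plane.

**Lemma 4.** There is a constant $p\ge1$ with the following property. For a nonempty rectangle $A\times B$, put
$$\sigma=\min_s\{s-p\log(\sqrt n\,P_X^n(A\cap I_s))\},\qquad\tau=\min_t\{t-p\log(\sqrt n\,P_Y^n(B\cap J_t))\},$$
where $\log0=-\infty$. Then
$$Q^n(A\times B)\ge\frac cn\,e^{-nE-\sigma-\tau},\tag{8}$$
and, for all $s,t$,
$$P^n\big((A\cap I_s)\times(B\cap J_t)\big)\le\frac Cn\exp\Big(\frac{\min\{s-\sigma,\,t-\tau\}}p\Big).\tag{9}$$

*Proof.* Fix $s,t$ and let $F_\mu=|A\cap\mathcal T_\mu|/|\mathcal T_\mu|$. Apply Theorem 1 to every pair of type classes in $I_s\times J_t$, and then use (3) and Lemma 1(a),(c). There is a constant $K$ such that, for every $p\ge2/\delta$,
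$$Q^n(A\times B)\ge ce^{-nE-s-t}\,\Xi_A\Xi_B,\qquad\Xi_A=\sum_{\mu:\,\mathcal T_\mu\subseteq I_s}P_X^n(\mathcal T_\mu)\,e^{-K\zeta_\mu^2}F_\mu^p,$$
with $\Xi_B$ defined likewise.

Choose $p$ so large that $K/(p-1)\le\eta$, where $\eta$ is valid in Lemma 1(b) for both $h=a$ and $h=b$. Hölder's inequality gives
$$P_X^n(A\cap I_s)\le\Xi_A^{1/p}\Big(\sum_{\mu:\,\mathcal T_\mu\subseteq I_s}P_X^n(\mathcal T_\mu)e^{K\zeta_\mu^2/(p-1)}\Big)^{1-1/p}\le\Xi_A^{1/p}\Big(\frac C{\sqrt n}\Big)^{1-1/p}.$$
Thus $\Xi_A\ge cn^{-1/2}(\sqrt nP_X^n(A\cap I_s))^p$, and similarly for $\Xi_B$. Choosing the $s,t$ that attain $\sigma,\tau$ proves (8).

Given $X^n$, the summands of $S_2$ are independent and bounded. By full support, their variances are at least $c$. The Berry–Esseen theorem therefore gives $P^n(Y^n\in J_t|X^n)\le C/\sqrt n$. The definition of $\sigma$ gives $P_X^n(A\cap I_s)\le n^{-1/2}e^{(s-\sigma)/p}$. Multiplying these two bounds, and repeating the argument with the terminals exchanged, proves (9). ∎

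## V. Third-Order Analysis

Let $\Delta_n(M)=-\log\beta_n(\varepsilon,M)-L_n$. The following is our main result.

**Theorem 2.** Under the assumptions of Section II, the following hold for all sufficiently large $n$, with constants independent of $M$.

(i) If $1\le M\le\sqrt n$, then
$$-\log\beta_n(\varepsilon,M)=nE+\sqrt n\,G_M+\log\frac nM+O(1).$$
This value is attained by a symmetric scheme.

(ii) If $\sqrt n\le M\le e^n$, then
$$c\,D(P\|P^*)\log\frac M{\sqrt n}-C\le\Delta_n(M)\le C\log\frac M{\sqrt n}+C.$$

In both parts, the upper bound on $-\log\beta$ holds for every mixture of $M$-rectangular tests with $\alpha\le\varepsilon$.

For symmetric schemes, the gap in Proposition 1 closes as follows.

**Theorem 3.** $-\log\beta_n^{\mathsf s}(\varepsilon)=L_n+O(1)$.

**Corollary 1.** Let $M=M_n\le e^n$. If $M\to\infty$ and $M=o(\sqrt n)$, then
$$\Delta_n(M)=-(1+o(1))\frac{\sqrt{2\pi Wn}}M.$$
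If $P\ne P^*$, then:

1. $\Delta_n(M)=o(\sqrt n)$ if and only if $M\to\infty$ and $\log M=o(\sqrt n)$;
2. $\Delta_n(M)=o(\log n)$ if and only if $M\log n/\sqrt n\to\infty$ and $M\le n^{1/2+o(1)}$;
3. $\Delta_n(M)=O(1)$ if and only if $M=\Theta(\sqrt n)$.

*Proof.* For $x=\sqrt n/M\ge1$, part (i) reads $\Delta_n(M)=-xM(G_\infty-G_M)+\log x+O(1)$. Combine this with Lemma 2(c), and use part (ii) for $M\ge\sqrt n$. ∎

**Remark 1.** If $P=P^*$, then $L_n$ agrees with the centralized expansion (1). Hence $\Delta_n(M)=O(1)$ for all $M\ge\sqrt n$.

### A. Proof of Achievability of Theorem 2

*Part (i).* Let $g=G_M-K/\sqrt n$, and choose an $M$-staircase $\Gamma$ at level $g$ with $\mathsf N(\Gamma)\ge\Psi_M(g)-1/\sqrt n$. The first encoder sends the number of indices $j$ with $S_1\ge\sqrt n\,u_j$. The second sends the number with $S_2\ge\sqrt n(g-u_j)$. Each uses at most $M+1$ messages.

These two numbers determine whether $(S_1,S_2)/\sqrt n\in\Gamma$, and the decoder accepts in that case. By Lemmas 1(d) and 2(a), $\alpha\le\varepsilon$ when $K$ is large enough.

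To bound $\beta$, we use a two-dimensional version of the change of measure in [11, Lemma 47] and [15]. Split each quadrant into unit squares. By (3) and Lemma 1(b) with $R=P^*$,
$$\beta\le M\sum_{i,i'\ge0}\frac Cn\,e^{-nE-g\sqrt n-i-i'}\le\frac{CM}n\,e^{-nE-\sqrt nG_M}.$$

*Part (ii).* Put $M_0=\lfloor\sqrt n\rfloor$, $N=\max\{|\mathcal X|,|\mathcal Y|\}$, and
$$k=\min\Big\{\lfloor n/2\rfloor,\ \Big\lfloor\log_N\frac{M+1}{M_0+1}\Big\rfloor\Big\}\ge c\log\frac M{\sqrt n}-C.$$
Consider the levels $\sqrt n\tan\big(\frac{\pi j}{M_0+1}-\frac\pi2\big)$ for $1\le j\le M_0$. Let $[x]$ be the largest level not exceeding $x$, or $-\infty$ if there is none. The mean value theorem gives
$$0\le x-[x]\le C(1+x^2/n)\qquad\text{for }|x|\le n^{3/4}.\tag{10}$$

Let $S_1',S_2'$ be the sums of $a,b$ over the last $n-k$ samples. Encoder $i$ sends its first $k$ symbols and $[S_i']$, which requires at most $N^k(M_0+1)\le M+1$ messages. Define
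$$\Lambda=\sum_{i\le k}\log\frac{P(X_i,Y_i)}{Q(X_i,Y_i)}+(n-k)E+S_1'+S_2'.$$
The decoder computes $\hat\Lambda\le\Lambda$ by replacing each $S_i'$ with $[S_i']$. It accepts if $\hat\Lambda\ge\ell$, for a threshold $\ell$ chosen below.

The variable $e^\Lambda$ is the likelihood ratio of $P^k\times P^{*(n-k)}$ to $Q^n$. Changing measure, conditioning on the first $k$ samples and using Lemma 1(b), we obtain
$$\beta\le Q^n(\Lambda\ge\ell)\le Ce^{-\ell}/\sqrt n.$$

Under $P^n$, Hoeffding's inequality shows that $\max_i|S_i'|>n^{3/4}$ has probability at most $Ce^{-c\sqrt n}$. Then (10), together with (5) for the last $n-k$ samples, gives $\alpha\le P^n(\Lambda<\ell)+C/\sqrt n$.

The mean of $\Lambda$ under $P^n$ is $nE+kD(P\|P^*)$. Its variance satisfies $V_n=nV+O(k)$ and $V_n\ge nV/2$. By the Berry–Esseen theorem, $\alpha\le\varepsilon$ for
$$\ell=nE+kD(P\|P^*)+\sqrt{V_n}\,\Phi^{-1}(\varepsilon)-K$$
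with $K$ large. Finally, $\sqrt{V_n}-\sqrt{nV}=O(k/\sqrt n)$, and this difference is zero if $P=P^*$. Hence $\Delta_n(M)\ge\frac12kD(P\|P^*)-C$. ∎

### B. Proof of Converse of Theorem 2

We first prove an inequality that is affine in the two error probabilities.

**Proposition 2.** Consider an $M$-rectangular test and $g\in\mathcal G$. Put
$$\ell=g\sqrt n+2p\Big(\log\frac M{\sqrt n}\Big)^+,\qquad\kappa=\frac nM\,e^{nE+\ell}\beta.$$
Let $\bar M=M$ if $M\le\sqrt n$, and $\bar M=\infty$ otherwise. Then
$$1-\alpha\le\Psi_{\bar M}(g)+\frac{C(1+\kappa)}{\sqrt n}.\tag{11}$$

*Proof.* We may assume that $\mathcal A\ne\emptyset$.

*Step 1: the accepted probability in a cell.* For each nonempty rectangle, take $\sigma_j,\tau_j$ from Lemma 4 and set
$$r_j=\sigma_j+\tau_j-\ell,\qquad w_j=\sigma_j-\tau_j,\qquad\lambda=\frac1{2p},\qquad\xi_j=e^{-\lambda r_j}.$$
The rectangles are disjoint, so (8) gives
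$$\sum_je^{-r_j}\le CM\kappa,\qquad\sum_j\xi_j\le\sum_j(1+e^{-r_j})\le CM(1+\kappa).\tag{12}$$

Label the cell $I_s\times J_t$ by $r=s+t-\ell$ and $w=s-t$, and let $\Pi(r,w)=P^n(\mathcal A\cap(I_s\times J_t))$. Since
$$\min\{s-\sigma_j,t-\tau_j\}=\tfrac12(r-r_j-|w-w_j|),$$
inequality (9) gives
$$\Pi(r,w)\le\frac Cn\sum_j\xi_j\,e^{-\lambda(|w-w_j|-r)}.\tag{13}$$

*Step 2: the case $M>\sqrt n$.* Let $h=2p\log(M/\sqrt n)$. By (12) and (13), the cells with $r\le-h$ contribute at most
$$\frac{CM(1+\kappa)}n\,e^{-\lambda h}=\frac{C(1+\kappa)}{\sqrt n}$$
to $1-\alpha$. In all other cells, $S_1+S_2>g\sqrt n$. Lemma 1(d) now proves (11).

From here on, assume that $\theta:=M/\sqrt n\le1$. Let $\Gamma$ be the staircase at level $g$ with corners $\omega_j=w_j/\sqrt n$. Write $m=m(\Gamma)$ and $d(w)=\min_j|w-w_j|$. In a cell with $r\ge d(w)$, we have $(S_1,S_2)/\sqrt n\in\Gamma$. By Lemma 1(d),
$$1-\alpha\le\Psi_\infty(g)-m+\frac C{\sqrt n}+\sum_{r<d(w)}\Pi(r,w).\tag{14}$$

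*Step 3: the cells outside the staircase.* The last sum in (14) can be large when many corners cluster. We show that it is then compensated by $m$.

Let $r<d(w)$ and $x=|w-w_j|$. Then $x\ge d(w)\ge r^+$ and $1+\theta x\le(1+\theta r^+)(1+x-r^+)$. Therefore
$$e^{-\lambda(x-r)}\le e^{-\lambda(d(w)-r)/2}\,e^{-\lambda(x-r^+)/2}\le Ce^{-\lambda(d(w)-r)/2}\,\frac{(1+\theta r^+)^2}{(1+\theta x)^2}.$$
With $H(w)=\sum_j\xi_j(1+\theta|w-w_j|)^{-2}$, inequality (13) becomes
$$\Pi(r,w)\le\frac Cn\,e^{-\lambda(d(w)-r)/2}(1+\theta r^+)^2H(w).\tag{15}$$
By (12),
$$\sum_{w\in\mathbb Z}H(w)\le\frac C\theta\sum_j\xi_j\le C\sqrt n\,(1+\kappa).\tag{16}$$
Since $|\ell|\le C\sqrt n$, inequality (4) gives a second bound, for some constant $c_1>0$:
$$\Pi(r,w)\le\frac Cn\,e^{-c_1(r^2+w^2)/n}.\tag{17}$$

Next, put $\bar d(w)=\min\{d(w)/\sqrt n,1\}$. For $g\in\mathcal G$ and $0\le\rho\le1$, we have $\phi_g(\rho,\omega)\ge ce^{-K\omega^2}$ for some constant $K$. Thus (6) gives
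$$m\ge c\int e^{-K\omega^2}\min\{d_\Gamma(\omega),1\}\,d\omega.$$
The function $d_\Gamma$ is 1-Lipschitz. Comparing this integral with a sum of mesh $1/\sqrt n$, and using $M\le\sqrt n$, we get
$$\sum_{w\in\mathbb Z}e^{-2Kw^2/n}\big(1+M\bar d(w)\big)\le C\sqrt n\,(1+Mm).\tag{18}$$
Also, $r^+\le d(w)$ implies
$$1+\theta r^+\le\big(1+M\bar d(w)\big)\big(1+r^+/\sqrt n\big).$$

Let $\gamma=\min\{1/4,\,c_1/(16K)\}$. Multiply (15), raised to the power $\gamma$, by (17), raised to the power $1-\gamma$. The Gaussian factor in $r$ absorbs $(1+r^+/\sqrt n)^{2\gamma}$. For fixed $w$, the remaining sum over $r<d(w)$ is a geometric series. Hence
$$\sum_{r<d(w)}\Pi(r,w)\le\frac Cn\sum_{w\in\mathbb Z}\Big[e^{-2Kw^2/n}\big(1+M\bar d(w)\big)\Big]^{2\gamma}H(w)^\gamma\,e^{-c_1w^2/(4n)}.$$
Apply Hölder's inequality with exponents $1/(2\gamma)$, $1/\gamma$ and $1/(1-3\gamma)$, and use (16) and (18). This yields
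$$\sum_{r<d(w)}\Pi(r,w)\le\frac C{\sqrt n}\sqrt{(1+Mm)(1+\kappa)}\le\frac{1+Mm}{\sqrt n}+\frac{C^2(1+\kappa)}{4\sqrt n}.$$
Substituting in (14), we obtain
$$1-\alpha\le\Psi_\infty(g)-(1-\theta)\,m+\frac{C(1+\kappa)}{\sqrt n}.\tag{19}$$

*Step 4: one corner can be discarded.* If $\kappa\ge\sqrt n$, then (11) is trivial, so assume $\kappa<\sqrt n$. We claim that
$$m\ge m_M(g)-1/\sqrt n.\tag{20}$$
This is clear if some rectangle is empty, since $\Gamma$ is then an $M$-staircase.

Otherwise, by symmetry, assume $\bigcup_jA_j=\mathcal X^n$. Take a type within $O(1/n)$ of the distribution $P_X(x)\big(1-2n^{-1/3}a(x)/\Sigma_{11}\big)$. Its class lies in a slice $I_s$ with $s\le-n^{2/3}$, and has probability at least $e^{-Cn^{1/3}}$ by Lemma 1(a). Some $A_j$ contains at least a fraction $1/(M+1)$ of this class. For that $j$, we have $\sigma_j\le-\frac34n^{2/3}$.

By (12) and $\kappa<\sqrt n$, we have $r_j\ge-C\log n$. Therefore $w_j=2\sigma_j-\ell-r_j\le-n^{2/3}$. The $j$-th quadrant of $\Gamma$ then lies in $\{v\ge n^{1/6}/3\}$, whose Gaussian measure is less than $1/\sqrt n$. Deleting this quadrant proves (20).

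Finally, $\theta\,m_M(g)\le C/\sqrt n$ by Lemma 2(b). Inserting (20) in (19) proves (11). ∎

We now complete the converse. Since (11) is affine in $(\alpha,\beta)$, it also holds for mixtures. Take $g=G_{\bar M}+K/\sqrt n$. If $\alpha\le\varepsilon$, then (11) and Lemma 2(a) give $cK\le C(1+\kappa)$. For a sufficiently large constant $K$, this forces $\kappa\ge1$. That is,
$$-\log\beta\le nE+\sqrt n\,G_{\bar M}+\log\frac nM+2p\Big(\log\frac M{\sqrt n}\Big)^++K.$$
This is the upper bound in both parts of Theorem 2. ∎

### C. Proof of Theorem 3

Achievability is contained in Proposition 1. For the converse, note that the acceptance region of a symmetric scheme is a union of sets $\mathcal T_\mu\times\mathcal T_\nu$. By (3) and Lemma 1(c), there is a constant $K$ such that each of these sets satisfies
$$P^n(\mathcal T_\mu\times\mathcal T_\nu)\le C\exp\big(nE+S_1+S_2+K(\zeta_\mu^2+\zeta_\nu^2)\big)\,Q^n(\mathcal T_\mu\times\mathcal T_\nu).$$

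Fix $\ell$. The accepted pairs with $S_1+S_2+K(\zeta_\mu^2+\zeta_\nu^2)\le\ell$ have total $P^n$-probability at most $Ce^{nE+\ell}\beta$. For the other pairs, use $\zeta_\mu^2+\zeta_\nu^2\le C\zeta^2$, inequality (5) and Lemma 1(d). We obtain
$$1-\alpha\le Ce^{nE+\ell}\beta+\Psi_\infty(\ell/\sqrt n)+C/\sqrt n.$$
Taking $\ell=\sqrt nG_\infty+K'$ with $K'$ large gives $\beta\ge ce^{-nE-\ell}/\sqrt n$. ∎

## VI. Example

Consider the binary hypotheses of [15, Sec. V]:
$$P=\begin{bmatrix}1/2&1/8\\1/8&1/4\end{bmatrix},\qquad Q=\begin{bmatrix}1/8&1/4\\1/2&1/8\end{bmatrix}.$$
Here $P^*(1,1)=(2\sqrt{46}-11)/56$, and both $a$ and $b$ are nonzero. We find
$$E\approx0.162,\qquad V\approx0.628,\qquad\sqrt{2\pi W}\approx0.492,\qquad D(P\|P^*)\approx0.445.$$

With about $n^{1/4}$ messages, the best scheme falls short of $L_n$ by asymptotically $\sqrt{2\pi W}\,n^{1/4}$. With about $\sqrt n$ messages, it matches the best symmetric scheme up to a constant factor in $\beta$. Sending the type, as in [15], takes $n+1$ messages. With that budget, Theorems 2(ii) and 3 show that a non-symmetric scheme beats every symmetric scheme by a positive power of $n$.

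## VII. Conclusion and Discussion

We determined the minimum type II error probability up to a constant factor for all message sizes up to order $\sqrt n$. In this range, non-symmetric encoding, interaction and randomness improve on a simple staircase scheme by at most a constant factor. Above it, symmetric schemes are generically suboptimal by an unbounded factor.

Some questions are not settled here. In Theorem 2(ii), we identify the order of the gain but not its coefficient, which appears related to the slope of the positive-rate exponent at rate zero. We also do not identify the bounded term, and we do not treat hypotheses with zeros or with $a\equiv0$ or $b\equiv0$.

## Appendix

### A. Proof of Lemma 1

(a) By Stirling's formula, $R^n(\mathcal T_\mu)$ is within constant factors of
$$\sqrt n\prod_z\max\{n\mu(z),1\}^{-1/2}\,e^{-nD(\mu\|R)}.$$
Also $c\zeta_\mu^2\le nD(\mu\|R)\le C\zeta_\mu^2$. The lower bound follows. So does the upper bound when $\mu\ge R/2$. In the remaining case $\zeta_\mu^2\ge cn$, and the exponential absorbs the polynomial factor.

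(b) By (a), for small $\eta$ the expectation is at most $Cn^{-D/2}\sum e^{-c\zeta_\mu^2}$, where the sum is over types with $n\mathsf E_\mu[h]\in I$. Attach a unit cube to each vector of $D$ free counts. On this cube, $\zeta_\mu^2$ and $n\mathsf E_\mu[h]$ vary by $O(1)$.

The expectation is therefore at most $C\int e^{-c|z|^2}dz$, taken over the preimage of a cube of side $C/\sqrt n$ under a fixed linear map $\mathbb R^D\to\mathbb R^k$. This map is onto because the covariance is nonsingular. The integral is thus at most $Cn^{-k/2}$.

(c) Fix a reference symbol $0$ in each alphabet. The upper bound is (b), with $h$ the vector of indicators of the nonzero values of $x$ and of $y$.

For the lower bound, first suppose that $\zeta_\mu+\zeta_\nu\le c\sqrt n$ with $c$ small. Choose the $D-d_0$ entries of a joint type with $x,y\ne0$ freely within $1/\sqrt n$ of $R(x,y)$. The marginals $\mu,\nu$ determine the other entries, which are positive. This gives at least $n^{(D-d_0)/2}$ joint types, each within $C(1+\zeta_\mu+\zeta_\nu)/\sqrt n$ of $R$. Summing (a) over them proves the bound. If $\zeta_\mu+\zeta_\nu>c\sqrt n$, a single pair of sequences suffices, since it has probability at least $e^{-Cn}$.

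(d) We use the jittering argument of [10]. Let $z$ consist of the $D$ free coordinates of $\sqrt n(\mu-P)$, and let $\varphi$ be its limiting Gaussian density. For $|z|\le n^{1/6}$, Stirling's formula gives
$$P^n(\mathcal T_\mu)=n^{-D/2}\varphi(z)\exp O\big((1+|z|^3)/\sqrt n\big).$$
The other types have negligible total probability by (a).

Add an independent uniform vector on $[-\frac12,\frac12]^D$ to the counts. After normalization, the result is within $C/\sqrt n$ of $\varphi$ in total variation. The added vector changes $S_1$ and $S_2$ by at most a constant $K$. By monotonicity of $\Gamma$, the probability in (d) lies, up to $C/\sqrt n$, between the values $\mathsf N(\Gamma\pm(K,K)/\sqrt n)$. Such a translation changes $\mathsf N$ by at most $C/\sqrt n$ in total variation. ∎

### B. Proof of Lemma 2

(a) Translation by $(x/2,x/2)$ is a bijection from staircases at level $g$ to staircases at level $g+x$. Hence $\Psi_M$ is Lipschitz. It decreases from $1$ to $0$.

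For $x>0$, a staircase contains the $x/2$-neighborhood of its translate. The Gaussian isoperimetric inequality [3] states that enlarging a set by Euclidean distance $y$ increases $\Phi^{-1}$ of its standard Gaussian measure by at least $y$. After a linear change of coordinates, it gives
$$\Phi^{-1}(\Psi_M(g))\ge\Phi^{-1}(\Psi_M(g+x))+cx,$$
with $c$ independent of $M$. The same holds directly for $M=\infty$. Since $\Psi_M$ is nondecreasing in $M$, all the claims follow.

(b) For $h\ge0$ with $\int(1+\omega^2)h<\infty$, let
$$e_M(h)=\inf_{\omega_1,\dots,\omega_M}\int\min_j|\omega-\omega_j|\,h(\omega)\,d\omega.$$
Zador's theorem [4, Theorem 6.2] states that $Me_M(h)\to\frac14(\int\sqrt h)^2$. For $g\in\mathcal G$, we have $\phi_g(\rho,\omega)\le\bar\phi(\omega):=Ce^{-c\omega^2}$. Thus (6) gives $m_M(g)\le e_M(\bar\phi)\le C/M$.

(c) We have
$$\Psi_\infty(G_M)-\Psi_\infty(G_\infty)=m_M(G_M),\tag{21}$$
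so (b) implies $G_M\to G_\infty$. Put $h(\omega)=\phi_{G_\infty}(0,\omega)$, and fix $0<\eta<1/2$ and $y>0$. Choose $\rho_0>0$ such that, for large $M$,
$$\big|\phi_{G_M}(\rho,\omega)/h(\omega)-1\big|\le\eta\qquad\text{whenever }0\le\rho\le\rho_0,\ |\omega|\le y.$$
Adding a fixed grid of $k$ corners to any staircase makes $d_\Gamma\le\rho_0$ on $[-y,y]$ and does not increase $m(\Gamma)$. Hence
$$m_M(G_M)\ge(1-\eta)\,e_{M+k}\big(h\mathbf 1_{\{|\omega|\le y\}}\big).$$

Conversely, use the same grid, spend $\lfloor\eta M\rfloor$ corners on the tails, and spend the rest on $h$. This gives
$$m_M(G_M)\le(1+\eta)\,e_{M-k-\lfloor\eta M\rfloor}(h)+e_{\lfloor\eta M\rfloor}\big(\bar\phi\mathbf 1_{\{|\omega|>y\}}\big).$$
Let $M\to\infty$, then $y\to\infty$, and then $\eta\to0$. We obtain $Mm_M(G_M)\to\frac14(\int\sqrt h)^2$.

Under $\mathsf N$, the conditional variance of $\omega$ given $\rho$ is $4W$. So $h$ equals $|\Psi_\infty'(G_\infty)|$ times a Gaussian density of variance $4W$, and the limit is $\sqrt{2\pi W}\,|\Psi_\infty'(G_\infty)|$. By (21), $M(G_\infty-G_M)\to\sqrt{2\pi W}$. Since $G_M$ is nondecreasing, $G_\infty-G_M$ is positive for every $M$, and the two-sided bound follows. ∎
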